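# Estimating Arbitrary Frequency Sums to Additive Error over Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every function $\psi$, we determine the space needed to estimate $\sum_i\psi(f_i)$ to within a given additive error, over insert-only or strict update streams of bounded total frequency. The bounds match up to a polylogarithmic factor in the space and a constant factor in the error. They are given by an explicit formula in $\psi(x+y)-\psi(x)-\psi(y)$, and are attained for all $\psi$ by the hierarchical sampling structure that Bhuvanagiri and Ganguly used for entropy.

## 1 Introduction

A system that monitors a data stream often has to fix its synopsis before it knows which statistic will be requested. It is therefore useful to know how much accuracy a general-purpose synopsis gives away, compared with one built for a single statistic.

A stream is a sequence of updates $(i,v)$, each adding an integer $v$ to the frequency $f_i$ of one of $N$ items. It is *insert-only* if every $v$ is positive, a *strict update* stream if the frequencies remain non-negative, and a *general update* stream if there is no restriction. Unless stated otherwise, the final frequencies satisfy $\sum_i|f_i|\le m$, and $N,m\ge2$. For a function $\psi:\{0,\dots,m\}\to\mathbb R$ with $\psi(0)=0$, let
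$$\Psi=\sum_i\psi(|f_i|).$$
An algorithm has *error* $E$ if, on each stream, it returns $\Psi\pm E$ with probability at least $2/3$. Its space is the number of bits, at least one, that it keeps while reading the stream. We assume oracle access to $\psi$ at inference time. The notation $\tilde\Theta$ hides only powers of $\log N$ and $\log m$.

Bhuvanagiri and Ganguly [2] derive their entropy algorithm from a general structure, *Hierarchical Sampling over Sketches* (HSS), which keeps a COUNT-MIN sketch [12] of each of a nested sequence of random sub-streams. They bound its error in terms of $\psi$ and $\psi'$. We ask whether there is any $\psi$, however irregular, for which a special-purpose algorithm does substantially better than this structure. For worst-case additive error there is none, provided that the structure is read with a different estimator.

*Prior Work.* Hierarchical sub-sampling is due to Indyk and Woodruff [16]. The zero-one laws decide whether $\Psi$ can be approximated to small relative error in small space, for non-decreasing $\psi$ [5] and for positive $\psi$ that are not "nearly periodic" [4]. Universal sketches for tractable functions appear in [4, 7], and decreasing functions are treated in [3]. These results do not determine the optimal dependence on the accuracy. Bounds of order $\epsilon^{-2}$, up to logarithms, are known for particular classes, such as Lévy exponents [20] and statistics of the profile of an insert-only stream [10].

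For the Tsallis entropy of fixed order $\alpha$, the best bounds we know of for additive error $\epsilon$ are $O(\epsilon^{-2}\log m)$ bits for $1<\alpha<2$ and $O(N^{2-2\alpha}\epsilon^{-2}\log m)$ bits for $\alpha<1$ [14, Theorem 5.2]. For $\alpha=2$, $O(1/\epsilon)$ counters suffice [12].

*Contributions.* The space is governed by the failure of $\psi$ to be additive,
$$D(x,y)=\psi(x+y)-\psi(x)-\psi(y).$$
Call $(x,y)$ a *pair* if $x,y$ are integers with $1\le y\le x$ and $x+y\le m$. For a pair, write $D=D(x,y)$ and
$$a=\min\Big(N,\frac{m-x}{y}\Big),\qquad b=\min\Big(N,\frac m{x+y}\Big).$$
Thus $a$ items of frequency $y$ fit beside a mass of $x$, and $b$ items of frequency $x+y$ fit in the stream. Note that $a\ge b\ge1$. Define
$$\kappa(E)=\max_{\text{pairs with } b|D|\ge E}\ \min\Big(a,\ \frac{ab\,D^2}{E^2}\Big).\tag{1}$$
Here and in the variants of $\kappa$ below, a maximum that is empty or less than 1 is replaced by 1.

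**Theorem 1.** *Let $\psi$ be arbitrary, with $\psi(0)=0$, and let $E>0$.*

*(a) For every $k\ge\kappa(E)$, an HSS structure of $O(k\log^3N\log m)$ bits estimates $\Psi$ with error $4000E$ in one pass over a strict update stream. The structure depends only on $N$, $m$ and $k$.*

*(b) Every one-pass algorithm with error $E/64$ uses $\Omega(\kappa(E))$ bits, even on insert-only streams of total frequency exactly $m$.*

The hidden constants are absolute. Hence, if an algorithm designed for $\psi$ attains error $E$ with $s$ bits on insert-only streams, then HSS attains error $O(E)$ with $O(s\log^3N\log m)$ bits. It does so with deletions, and without being told $\psi$ until the stream ends. Theorems 4 and 5 give the corresponding formulas for several passes and for negative frequencies.

The formula gives new bounds for familiar statistics. For a stream of total frequency $m$, let $H_\alpha=(1-\sum_i(f_i/m)^\alpha)/(\alpha-1)$ be the Tsallis entropy, and let $H_1$ be the Shannon entropy.

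**Theorem 2.** *Fix $\alpha>0$, and let $\epsilon$ be sufficiently small in terms of $\alpha$. Assume $N,m\ge\epsilon^{-2}$ if $\alpha\ge1$, and $m\ge2N$ if $\alpha<1$. On insert-only or strict update streams, the space needed to estimate $H_\alpha$ with additive error $\epsilon$ is $\tilde\Theta$ of the following.*

| Order | One pass | Any fixed number $\ge2$ of passes |
|---|---|---|
| $0<\alpha<1$ | $\min(N,\ N^{2-2\alpha}\epsilon^{-2})$ | $\min(N,\ N^{2-2\alpha}\epsilon^{-2})$ |
| $1\le\alpha\le3/2$ | $\epsilon^{-2/(2\alpha-1)}$ | $\epsilon^{-2/(2\alpha-1)}$ |
| $\alpha>3/2$ | $\epsilon^{-1}$ | $\epsilon^{-2/(2\alpha-1)}$ |

This lowers the exponent of $1/\epsilon$ in [14] for every $1<\alpha<2$. It also shows that a second pass changes the exponent exactly when $\alpha>3/2$. For $\alpha=1$ the exponent was known, and specialized sketches [11, 14] have smaller logarithmic factors.

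The method also measures error against a second sum $G=\sum_ig(f_i)$, in place of a bound on the total frequency.

**Theorem 3.** *Let the frequencies lie in $\{0,\dots,M\}$, with $M\ge2$. Let $g(0)=0$, and on $\{1,\dots,M\}$ let $g$ be positive and non-decreasing with $g(x)/x^2$ non-increasing. For arbitrary $\psi$ with $\psi(0)=0$, put*
$$\kappa_g(\epsilon)=\min\Big(N,\ \max\Big\{\frac{D(x,y)^2}{\epsilon^2g(x)g(y)}\ :\ 1\le y\le x,\ x+y\le M,\ |D(x,y)|\ge\epsilon g(x)\Big\}\Big).$$
*In one pass, error $O(\epsilon G)$ is attainable on strict update streams with $\kappa_g(\epsilon)\log^{O(1)}(NM)$ bits. Error $\epsilon G/40$ requires $\Omega(\kappa_g(\epsilon))$ bits on insert-only streams.*

When $\psi$ is within constant factors of such a $g$, this determines the cost of relative error at every accuracy. Every exponent of $1/\epsilon$ from 2 upwards occurs (Appendix A). We make no claim about relative error for other $\psi$.

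*Organization.* Section 2 presents the estimator and proves the upper bound of Theorem 1. Section 3 proves the lower bound and treats the other stream models. Section 4 evaluates the formula for entropies. Theorem 3 is proved in Appendix A.

## 2 An estimator for the HSS structure

An item that survives to several levels of HSS receives a frequency estimate at each of them. The estimator of [2] retains one of these. We use all of them, combined with the signs of the recursive sketch of Braverman and Ostrovsky [6], and add a linear correction at each level. Unlike [6], we do not ask for accurate values of $\psi$ on the frequent items. Their errors are charged to the variance instead.

This way of removing bias is the principle of multilevel Monte Carlo [13]. Woodruff, Xie and Zhou [21] recently applied it to norm estimation, and precision sampling [1] is related. The additional step here is to bound everything left after the linear correction in terms of $D$.

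*Preliminaries.* We first show that a function with small $D$ is nearly linear on each initial interval. The next two lemmas are finite versions of Hyers' stability theorem for Cauchy's equation [15]. Note that $D$ is symmetric and $D(x,0)=0$.

**Lemma 1.** *For $1\le d\le T\le m$,*
$$\Big|\psi(d)-\frac dT\psi(T)\Big|\le2\max_{x,y\ge0,\ x+y\le T}|D(x,y)|.$$

*Proof.* The terms $\psi((x+d)\bmod T)-\psi(x)$, for $0\le x<T$, add up to zero. For $x<T-d$, the term equals $\psi(d)+D(x,d)$. For $x=T-d+j$ with $0\le j<d$, it equals
$$\psi(d)-\psi(T)+D(T-d,d)-D(T-d,j).$$
Hence $T\psi(d)-d\psi(T)$ is a signed sum of $T+d\le2T$ values of $D$, all with arguments adding up to at most $T$. □

**Lemma 2.** *Let $p\in\{1,2\}$. Let $w$ be positive and non-decreasing on $\{1,\dots,T\}$, with $w(x)/x^p$ non-increasing. Suppose that $|D(x,y)|\le\theta\,w(x+y)$ for all pairs with $x+y\le T$. Then, for $1\le d\le T$,*
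$$\Big|\psi(d)-\frac dT\psi(T)\Big|\le c_p\,\theta\sqrt{w(d)w(T)},\qquad c_1=10,\quad c_2=4\lceil\log_2T\rceil.$$

*Proof.* Let $t_j=\min(2^jd,T)$. Since $w(t_{j+1})$ is at most both $w(T)$ and $2^{p(j+1)}w(d)$, it is at most their geometric mean. For $t_j<T$, Lemma 1 therefore gives
$$d\,\Big|\frac{\psi(t_j)}{t_j}-\frac{\psi(t_{j+1})}{t_{j+1}}\Big|\le2^{1-j}\theta\,w(t_{j+1})\le2^{1-j+p(j+1)/2}\,\theta\sqrt{w(d)w(T)}.$$
Sum over $j$. For $p=1$, the coefficients add up to at most $2\sqrt2/(1-2^{-1/2})<10$. For $p=2$, there are at most $\lceil\log_2T\rceil$ coefficients, each equal to 4. □

*The HSS structure.* Let $L=\lceil\log_2(64N)\rceil$. Choose independent hash functions $\sigma_0,\dots,\sigma_{L-1}$, each assigning uniform, pairwise independent signs to the items. Let $S_0$ be the whole domain, and let
$$S_{l+1}=\{i\in S_l:\sigma_l(i)=-1\}.$$
At each level $l$ we keep a sketch of the updates to items of $S_l$, whose hash functions are independent of the signs. It supplies an integer estimate $\tilde f_{i,l}\in[0,m]$ for each $i\in S_l$. We also have the exact total $m_l=\sum_{i\in S_l}f_i$, which for COUNT-MIN is the sum of any row.

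### 2.1 Algorithm

At inference time we fix integers $\Delta_l\in[0,m]$, which are intended to bound the sketch errors. Put
$$T_l=\min(3\Delta_l,m),\qquad\lambda_l=\frac{\psi(T_l)}{T_l},\qquad\hat f_{i,l}=\begin{cases}\tilde f_{i,l}&\text{if }\tilde f_{i,l}>2\Delta_l,\\0&\text{otherwise,}\end{cases}$$
with $\lambda_l=0$ if $T_l=0$.

*Estimator.* By scanning the domain, we compute
$$\hat\Psi=\sum_{l=0}^{L-1}2^l\Big(\lambda_l(m_l-2m_{l+1})+\sum_{i\in S_l}\sigma_l(i)\big(\psi(\hat f_{i,l})-\lambda_l\hat f_{i,l}\big)\Big).\tag{2}$$

### 2.2 Analysis

Define the residual of an item $i\in S_l$ by
$$e_{i,l}=\psi(f_i)-\psi(\hat f_{i,l})-\lambda_l(f_i-\hat f_{i,l}).$$
If $u<L$ is the last level containing $i$, then $\sum_{l\le u}2^l\sigma_l(i)=-(2^u-1)+2^u=1$. Also, $m_l-2m_{l+1}=\sum_{i\in S_l}\sigma_l(i)f_i$. Therefore, whenever $S_L$ is empty,
$$\Psi-\hat\Psi=\sum_{l<L}2^l\sum_{i\in S_l}\sigma_l(i)\,e_{i,l}.\tag{3}$$

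Let $w\ge1/N$ be a non-decreasing function with $\sum_iw(f_i)\le2$, and put
$$\rho_l(x)=w(x)+\sqrt{\frac{w(x)}{2^lL}}.$$
For a number $\eta>0$, consider the following conditions at level $l$.

**C1:** $|\tilde f_{i,l}-f_i|\le\Delta_l$ for all $i\in S_l$.

**C2:** $|\psi(d)-\lambda_ld|\le\eta\rho_l(d)$ for $0\le d\le T_l$.

**C3:** If $i\in S_l$ and $\tilde f_{i,l}>2\Delta_l$, then $|D(x,y)|\le\eta\rho_l(x)$, where $x=\min(f_i,\tilde f_{i,l})$ and $y=|\tilde f_{i,l}-f_i|$.

The next two lemmas hold for any fixed choice of the slopes $\lambda_l$.

**Lemma 3.** *Under C1–C3, every $i\in S_l$ satisfies*
$$|e_{i,l}|\le2\eta\,\rho_l(f_i).\tag{4}$$

*Proof.* If $\tilde f_{i,l}\le2\Delta_l$, then $f_i\le T_l$ and $e_{i,l}=\psi(f_i)-\lambda_lf_i$, so C2 applies. Otherwise, with $x,y$ as in C3, we have $y\le\Delta_l<x\le f_i$ and
$$e_{i,l}=\pm\big(D(x,y)+\psi(y)-\lambda_ly\big).$$
Apply C3 and C2, and use the monotonicity of $\rho_l$. □

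**Lemma 4.** *Suppose that each $\hat f_{i,l}$ is determined by the stream, the hash functions of the sketches, and $\sigma_0,\dots,\sigma_{l-1}$. Suppose also that, with probability at least $7/8$, (4) holds for all $l<L$ and $i\in S_l$. Then $|\hat\Psi-\Psi|\le200\eta$ with probability at least $3/4$.*

*Proof.* Write $w_i=w(f_i)$, and let $l_i$ be the least $l$ with $2^lw_i\ge64$. Then $l_i\le L$ and $2^{l_i}w_i<128$. The probability that some item $i$ belongs to $S_{l_i}$ is at most $\sum_iw_i/64\le1/32$.

Let $e'_{i,l}=e_{i,l}$ if $i\in S_l$, $l<l_i$ and (4) holds for this $i$ and $l$. Let $e'_{i,l}=0$ otherwise. Put $Z=\sum_{i,l}2^l\sigma_l(i)e'_{i,l}$. By (3), $Z=\Psi-\hat\Psi$ except with probability $1/8+1/32$.

Condition on the hash functions of the sketches and on $\sigma_0,\dots,\sigma_{l-1}$. This fixes $e'_{i,l'}$ for all $i$ and all $l'\le l$, while the signs $\sigma_l(i)$ remain uniform and pairwise independent. Hence all cross terms in $\mathsf E[Z^2]$ vanish. Since $\mathsf{Pr}\{i\in S_l\}=2^{-l}$,
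$$\mathsf E[Z^2]\le\sum_i\sum_{l<l_i}2^l\cdot8\eta^2\Big(w_i^2+\frac{w_i}{2^lL}\Big)\le8\eta^2\sum_i129\,w_i\le2064\,\eta^2.$$
By Chebyshev's inequality, $\mathsf{Pr}\{|Z|>200\eta\}<0.06$. The three failure probabilities add up to less than $1/4$. □

### 2.3 Error in the estimate

Let $k\ge1$. We choose
$$w(x)=\max\Big(\frac1N,\frac xm\Big),\quad K=\lceil4kL\rceil,\quad K_l=2^lK,\quad\Delta_l=\begin{cases}\lfloor m/K_l\rfloor&\text{if }K_l\le N,\\0&\text{otherwise.}\end{cases}$$
Then $\sum_iw(f_i)\le2$, and $1/b=w(x+y)$ for every pair.

Each sketch is a COUNT-MIN sketch with $\lceil\log_2(32NL)\rceil$ rows. A row hashes the items pairwise independently into $B$ counters, where $B$ is the least power of two that is at least $256K$. The estimate $\tilde f_{i,l}$ is the smallest of the counters containing $i$.

**Lemma 5.** *With probability at least $7/8$, the following hold for all $l<L$: condition C1, the bounds $|S_l|\le32N/2^l$ and $m_l\le32m/2^l$, and*
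$$|\tilde f_{i,l}-f_i|\le(m-f_i)/K_l\quad\text{for all }i\in S_l.\tag{5}$$

*Proof.* For fixed $c_i\ge0$, the sequence $2^l\sum_{i\in S_l}c_i$ is a non-negative martingale. By the maximal inequality, the probability that it ever exceeds $32\sum_ic_i$ is at most $1/32$. Apply this to $c_i=1$, to $c_i=f_i$, and to the frequency vector with a largest entry set to zero.

Every item other than that largest one has $f_i\le m/2$. So, except with probability $3/32$, the bounds on $|S_l|$ and $m_l$ hold, and
$$\sum_{j\in S_l\setminus\{i\}}f_j\le64(m-f_i)/2^l\qquad\text{for all }i,l.$$

Fix such signs. By Markov's inequality, a given row overestimates $f_i$ by more than $(m-f_i)/K_l$ with probability at most $1/4$. If $K_l>N$, then $|S_l|\le32K$, and $i$ shares its counter with probability at most $1/8$. Errors are integers, so with probability at least $5/8$ the row meets both (5) and the bound in C1.

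One such row suffices for the minimum. A union bound over $i$ and $l$ adds at most $1/32$ to the failure probability. □

**Lemma 6.** *Let $k\ge\kappa(E)$. On the event of Lemma 5, conditions C2 and C3 hold at all levels with $\eta=20E$.*

*Proof.* Every pair with $a>k$ satisfies
$$|D|\le E\Big(\frac1b+\sqrt{\frac k{ab}}\Big),\tag{6}$$
since otherwise it would contribute more than $k$ to (1). If $\Delta_l=0$, both conditions are trivial. Assume $\Delta_l\ge1$, so that $K_l\le N$ and $w(T_l)\le3/K_l$.

*C2.* A pair with $x+y\le T_l$ has $a\ge b\ge K_l/3>k$. By (6), it satisfies
$$|D(x,y)|\le2E\sqrt k\,w(x+y).\tag{7}$$
Lemma 2 with $p=1$ now gives
$$|\psi(d)-\lambda_ld|\le20E\sqrt{3k\,w(d)/K_l}\le20E\rho_l(d).$$

*C3.* We may assume $y\ge1$. Then $(x,y)$ is a pair, and (5) gives $(m-x)/y\ge(m-f_i)/y\ge K_l$. Hence $a\ge K_l>k$. Since $1/b=w(x+y)\le2w(x)$, inequality (6) gives
$$|D|\le E\Big(2w(x)+\sqrt{2k\,w(x)/K_l}\Big)\le2E\rho_l(x).\qquad\square$$

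*Proof of Theorem 1(a).* Lemmas 3–6 give error $4000E$. There are $O(\log N)$ levels, each with $O(\log N)$ rows of $O(k\log N)$ counters. The counters can be kept modulo $m+1$. All hash functions are pairwise independent, so their seeds fit within the same bound. The function $\psi$ is used only at inference time, and $E$ only in the analysis. □

## 3 Optimality

When an item of frequency $y$ receives $x$ further copies, $\Psi$ differs by $D(x,y)$ from its value had those copies gone to a new item. An estimate of $\Psi$ therefore counts such coincidences.

Reductions with a single coincidence appear in [4, 5]. To handle many, we apply the majority encoding of Jayram, Kumar and Sivakumar [17] in blocks. Related bounds for set intersection appear in [19].

We use the INDEX lower bound [18]. Suppose Alice holds $q$ bits and sends one message, from which Bob can recover any one specified bit with probability at least $0.58$. Then the message has $\Omega(q)$ bits, even with shared randomness.

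**Lemma 7.** *Let $(x,y)$ be a pair with $D\ne0$. Let $r,n\ge1$ be integers with $2rn\le N$, and let $0<t\le n/8$. Consider the streams over $2rn$ fixed items that insert $y$ copies each of $rn$ distinct items, and then $x$ copies each of $n$ distinct items. A one-pass algorithm with error $t|D|$ on these streams uses $\Omega\big(rn\min(1,n/t^2)\big)$ bits.*

*Proof.* Let $s$ be the largest odd integer not exceeding $\max\big(1,\min(n/100,\ n^2/(64t^2))\big)$. Since $t\le n/8$, we have $s\le n^2/(64t^2)$.

Alice holds $z_1,\dots,z_r\in\{\pm1\}^s$, and Bob wants the entry $z_c[h]$. They share independent uniform vectors $v_1,\dots,v_n\in\{\pm1\}^s$. Name the items by the triples in $\{1,\dots,r\}\times\{1,\dots,n\}\times\{\pm1\}$.

For all $c'$ and $j$, Alice inserts $y$ copies of $(c',j,\operatorname{sign}\langle z_{c'},v_j\rangle)$. She then sends the memory contents to Bob. For all $j$, Bob inserts $x$ copies of $(c,j,v_j[h])$. If $J$ items were inserted by both players, then
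$$\Psi=rn\,\psi(y)+n\,\psi(x)+JD.$$
So Bob learns $J\pm t$ with probability at least $2/3$.

Let $\gamma=2^{1-s}\binom{s-1}{(s-1)/2}\ge1/\sqrt{2s}$ be the probability that $s-1$ random signs add up to zero. Then $J$ is binomial with parameters $n$ and $(1+\gamma z_c[h])/2$. If $s=1$, it equals its mean. Otherwise $s\le n/100$, and Chebyshev's inequality gives
$$\mathsf{Pr}\{|J-\mathsf EJ|>n\gamma/4\}\le\frac4{n\gamma^2}\le\frac{8s}n\le0.08.$$
Also $t\le n/(8\sqrt s)<n\gamma/4$. Comparing his estimate with $n/2$, Bob thus recovers $z_c[h]$ with probability at least $2/3-0.08>0.58$. The memory has $\Omega(rs)$ bits. □

*Proof of Theorem 1(b).* We may assume $\kappa(E)\ge4$. Take a pair attaining (1), so that $a\ge4$. Put
$$n=\max(1,\lfloor b/4\rfloor),\qquad r=\Big\lfloor\frac a{4n}\Big\rfloor,\qquad t=\frac E{64|D|}.$$
Then $b/8\le n\le a/4$ and $a/8\le rn\le a/4$. The condition $b|D|\ge E$ gives $t\le n/8$.

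Since $rny\le(m-x)/2$ and $(n-1)x\le(b-1)x/2\le(m-x)/2$, the streams of Lemma 7 have total frequency $rny+nx\le m$. They use at most half of the domain. Bob raises the total to $m$ using one unused item, which changes $\Psi$ by a known amount. Lemma 7 gives the bound $\Omega\big(a\min(1,bD^2/E^2)\big)$. □

*Several passes.* Additional passes have the effect of replacing $a$ by $b$. Define
$$\kappa_2(E)=\max_{\text{pairs}}\ \min\big(b,\ b^2D^2/E^2\big).$$
We use the Gap-Hamming theorem of Chakrabarti and Regev [8]. For $1\le h\le n/4$, deciding whether two $n$-bit strings are at distance at most $n/2-h$ or at least $n/2+h$ takes $\Omega(\min(n,n^2/h^2))$ bits of randomized communication.

**Theorem 4.** *For every $\psi$, two passes and $O(\kappa_2(E)\log^3N\log m)$ bits suffice for error $E$ on strict update streams. With $P$ passes, $\Omega(\kappa_2(E)/P)$ bits are necessary, even on insert-only streams of total frequency exactly $m$.*

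*Proof.* Build the structure in the first pass, with $k=\kappa_2(E)$. On the event of Lemma 5, at most $32K$ items of $S_l$ have $\tilde f_{i,l}>2\Delta_l$. Indeed, if $K_l\le N$, each such item has $f_i\ge\Delta_l+1>m/K_l$, and otherwise $|S_l|\le32K$.

In the second pass, count exactly the first $32K$ such items of each level, and set $\hat f_{i,l}=f_i$ for them. Their residuals vanish. Every pair with $b>k$ satisfies $|D|\le E\sqrt k/b$, so (7) and C2 hold as before. This gives (4) for the remaining items, and Lemma 4 gives error $4000E$. Finally, rescale $E$, using $\kappa_2(E/C)\le C^2\kappa_2(E)$ for $C\ge1$.

For the lower bound, take a pair attaining $\kappa_2(E)$, and put $n=\lfloor b/4\rfloor$ and $h=\lfloor E/|D|\rfloor+1$. We may assume that $\kappa_2(E)$ exceeds a large constant, so that $h\le n/4$. Given $u,v\in\{0,1\}^n$, Alice inserts $y$ copies of each item $(j,u_j)$. Bob inserts $x$ copies of each item $(j,v_j)$, and pads the total to $m$.

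Up to a known term, $\Psi$ equals $-D$ times the Hamming distance. So the algorithm solves Gap-Hamming with $2P-1$ messages, and $\min(n,n^2/h^2)=\Omega(\kappa_2(E))$. □

*Streams with negative frequencies.* Here a linear $\psi$ is no longer free, and one more term appears. Put $\nu(x)=\min(N,m/x)$ and
$$\kappa_0(E)=\max_{1\le x\le m}\ \min\big(\nu(x),\ \nu(x)^2\psi(x)^2/E^2\big).$$

**Theorem 5.** *Let $k=\max(\kappa(E),\kappa_0(E))$. In one pass over general update streams, $O(k\log^3N\log m)$ bits suffice for error $4000E$, and $\Omega(k)$ bits are necessary for error $E/64$.*

*Proof.* Take $\lambda_l=0$, so that (2) does not use the totals $m_l$, and keep the counters modulo $2m+1$. Let $\tilde f_{i,l}$ be the absolute value of the median counter over an odd number $O(\log N)$ of rows. Read $|f_i|$ for $f_i$ throughout Section 2.

In the proof of Lemma 5, each row still succeeds with probability at least $5/8$, so the lemma holds for the median. The proof of C3 is unchanged. For $1\le d\le T_l$ we have $\nu(d)\ge K_l/3>k$. Therefore
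$$|\psi(d)|\le E\sqrt k\,w(d)\le E\sqrt{3k\,w(d)/K_l}\le E\rho_l(d),$$
which is C2. Lemmas 3 and 4 give the upper bound.

The lower bound $\Omega(\kappa(E))$ is Theorem 1(b). For $\kappa_0$, take a maximizing $x$ and let $n=\lfloor\nu(x)/4\rfloor$. Alice adds $x$ to each item $(j,u_j)$, and Bob subtracts $x$ from each item $(j,v_j)$. Then $\Psi$ is $2\psi(x)$ times the Hamming distance, and we conclude as in Theorem 4. □

## 4 Estimating Tsallis Entropy

*Proof of Theorem 2.* Take $\psi(x)=\big(x/m-(x/m)^\alpha\big)/(\alpha-1)$, or $\psi(x)=(x/m)\ln(m/x)$ if $\alpha=1$. Constants may now depend on $\alpha$.

For a pair, put $u=x/m$ and $v=y/m$, so that $a\le1/v$ and $b\le1/u$. We have $|D|=u^\alpha\phi(v/u)$, where
$$\phi(t)=\frac{(1+t)^\alpha-1-t^\alpha}{\alpha-1},$$
and $\phi(t)=(1+t)\ln(1+t)-t\ln t$ if $\alpha=1$. The function $\phi$ is continuous and positive on $(0,1]$. From its behavior at 0, it is $\Theta(t)$ for $\alpha>1$, $\Theta(t\ln(2/t))$ for $\alpha=1$, and $\Theta(t^\alpha)$ for $\alpha<1$.

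We bound $\kappa(E)$ and $\kappa_2(E)$ from above for $E=\Theta(\epsilon)$, and from below for $\epsilon\le E\le64\epsilon$. The result then follows from Theorems 1 and 4.

*Case 1: $1\le\alpha\le3/2$.* Let $v_0=E^{2/(2\alpha-1)}$. For $\alpha>1$,
$$abD^2=O(u^{2\alpha-3}v)=O(v^{2\alpha-2}).$$
The last bound also holds for $\alpha=1$, since $t\ln^2(2/t)$ is bounded on $(0,1]$. Considering $v\ge v_0$ and $v\le v_0$ separately gives
$$\min(1/v,\ v^{2\alpha-2}/E^2)\le1/v_0.\tag{8}$$
Since $b\le a$, both $\kappa$ and $\kappa_2$ are $O(1/v_0)$.

Conversely, take $x=y=\lceil v_0m\rceil$. As $N,m\ge1/v_0$, we have $a,b=\Theta(1/v_0)$ and $b|D|/E=\Theta(v_0^{-1/2})$, which exceeds 1 for small $\epsilon$. So both quantities are $\Omega(1/v_0)$.

*Case 2: $\alpha>3/2$.* Now $abD^2=O(u^{2\alpha-3}v)=O(v)$, and $\min(1/v,v/E^2)\le1/E$. Thus $\kappa=O(1/E)$. The pair $x=\lfloor m/2\rfloor$, $y=\lceil CEm\rceil$, for a large constant $C$, has $b|D|\ge E$ and attains this order.

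For $\kappa_2$, we have $b\le1/u$ and $b^2D^2=O(u^{2\alpha-2})$. Inequality (8), with $u$ in place of $v$, gives $\kappa_2=O(1/v_0)$. The pair of Case 1 attains this order.

*Case 3: $\alpha<1$.* Here $|D|=\Theta(v^\alpha)$ and $b\le a\le\min(N,1/v)$, so $a|D|=O(N^{1-\alpha})$. Both quantities are therefore $O(\min(N,N^{2-2\alpha}/E^2))$. The pair $x=y=\lfloor m/(2N)\rfloor$ has $a=b=N$ and $b|D|=\Theta(N^{1-\alpha})$, which is at least $E$ for small $\epsilon$. It attains the bound. □

These upper bounds on $\kappa$ do not depend on $m$. The algorithm therefore needs only a bound on $m$ in advance, to size its counters. It reads the exact total from level 0 at inference time.

## A Proof of Theorem 3

Lemmas 1–4 and 7 use $m$ only as a bound on individual frequencies. We apply them with $M$ in its place.

*Lower bound.* We may assume $\kappa_g(\epsilon)>1$. Take a pair attaining the inner maximum, and put
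$$r=\min\big(\lfloor g(x)/g(y)\rfloor,\lfloor N/2\rfloor\big),\qquad n=\Big\lfloor\frac N{2r}\Big\rfloor,\qquad t=\frac{\epsilon n\,g(x)}{8|D|}\le\frac n8.$$
The streams of Lemma 7 have $G\le rn\,g(y)+n\,g(x+y)\le5n\,g(x)$. Hence $\epsilon G/40\le t|D|$. Since $rn\ge N/4$, the lemma gives the bound
$$\Omega\Big(\min\Big(N,\ \frac{rD^2}{\epsilon^2g(x)^2}\Big)\Big).$$
This is $\Omega(\kappa_g(\epsilon))$ if $r=\lfloor g(x)/g(y)\rfloor$. It is $\Omega(N)$ if $r=\lfloor N/2\rfloor$, because $|D|\ge\epsilon g(x)$.

*Upper bound, given a positive $W\ge G$.* Let $k=\kappa_g(\epsilon)$. If $k=N$, store all the frequencies. Otherwise, put $E=\epsilon W$ and $w(x)=\max(1/N,g(x)/W)$. Then $\sum_iw(f_i)\le2$, the ratio $w(x)/x^2$ is non-increasing, and every pair satisfies
$$|D(x,y)|\le E\Big(w(x)+\sqrt{k\,w(x)w(y)}\Big).\tag{9}$$

Let $K=\big\lceil kL\lceil\log_2M\rceil^2\big\rceil$ and $K_l=2^lK$. Let $\Delta_l$ be the largest $x\in\{1,\dots,M\}$ with $w(x)\le1/K_l$, or 0 if there is none. At each level, keep $m_l$ and a COUNTSKETCH [9] with an odd number $O(\log N)$ of rows. Each row has $B=O(K)$ counters, with $B\ge256K$. Clip the estimates to $[0,M]$. This takes $k\log^{O(1)}(NM)$ bits, and the structure does not depend on $W$.

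*C1.* Except with probability $1/16$, the maximal inequality gives $|S_l|\le32N/2^l$ and $\sum_{j\in S_l}g(f_j)\le32W/2^l$ for all $l$. If $K_l>N$, a row gives the exact frequency with probability at least $7/8$. If $\Delta_l=M$, there is nothing to prove.

In the remaining case, $u=\Delta_l+1$ has $w(u)>1/K_l\ge1/N$, and hence $g(u)>W/K_l$. The assumptions on $g$ give
$$\sum_{j\in S_l}\min\Big(1,\frac{f_j^2}{u^2}\Big)\le\sum_{j\in S_l}\frac{g(f_j)}{g(u)}\le32K.$$
Apply a union bound to collisions with items of frequency at least $u$, and Chebyshev's inequality to the other items. A row then errs by $u$ or more with probability at most $32K/B\le1/8$. Taking medians, C1 holds at all levels with probability at least $7/8$.

*C2 and C3.* We may assume $\Delta_l\ge1$, so that $w(T_l)\le9/K_l$. By (9), Lemma 2 applies with $p=2$ and $\theta=2E\sqrt k$. It gives
$$|\psi(d)-\lambda_ld|\le24E\lceil\log_2M\rceil\sqrt{k\,w(d)/K_l}\le24E\rho_l(d).$$
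In C3 we have $y\le\Delta_l$, so $w(y)\le1/K_l$, and (9) gives $|D|\le E\rho_l(x)$. By Lemmas 3 and 4, the error is at most $4800\,\epsilon W$ with probability at least $3/4$.

*Finding $W$.* For every pair,
$$-g(y)\le g(x+y)-g(x)-g(y)\le3g(x)\,y/x\le3\sqrt{g(x)g(y)}.$$
So for $\psi=g$ and constant $\epsilon$ we have $\kappa_g=O(1)$. An independent structure of polylogarithmic size therefore estimates $G$ to within $W/8$, for any given $W\ge G$. Taking medians over $O(\log(NM))$ copies makes this hold, with probability at least $11/12$, simultaneously for all guesses $W=2^{-j}Ng(M)$, $j\ge0$, that are at least $\max(G,g(1))$. There are $O(\log(NM))$ such guesses, since $g(M)\le M^2g(1)$.

Start from $W=Ng(M)$, and halve $W$ as long as the estimate is at most $W/4$. Each halving preserves $W\ge G$. If $W$ falls below $g(1)$, all frequencies are zero and we return 0. Otherwise the process stops with $G\le W\le8G$. With this $W$, the main structure has error $O(\epsilon G)$ with overall probability at least $2/3$. □

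*An example.* Fix $0<\beta\le1$, and let $g(x)=x^2$ and $\psi(x)=x^2\big(1+|\sin(\pi\log_2x)|^\beta\big)$ for $x\ge1$. Let $\epsilon$ be small and $N,M\ge2\epsilon^{-2/\beta}$.

Every pair has $|D|=O(x^2(y/x)^\beta)$. The condition $|D|\ge\epsilon x^2$ thus forces $y/x=\Omega(\epsilon^{1/\beta})$, and then
$$\frac{D^2}{\epsilon^2x^2y^2}=O\big(\epsilon^{-2}(y/x)^{2\beta-2}\big)=O(\epsilon^{-2/\beta}).$$
Conversely, let $y=1$ and let $x$ be the largest power of two not exceeding $\epsilon^{-1/\beta}$. Then $D\ge x^{2-\beta}\ge\epsilon x^2$, so $\kappa_g(\epsilon)\ge x^2$. Relative error $\epsilon$ for this $\psi$ therefore costs $\epsilon^{-2/\beta}$ bits, up to factors polylogarithmic in $NM$.
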